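# A Connectivity Analysis of Noisy Hebbian Networks: Capacity 2/π with Short Wires in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative network built on a planar surface can afford only short connections. This paper shows that such locality need not cost any of the capacity of sparse random wiring. For every load $\alpha<2/\pi$ and every large fan-in $k$, a recurrent multi-level network of $N$ threshold nodes is constructed that stores $\lfloor\alpha k\rfloor$ random patterns by the Hebb rule, using wires of length $O(\sqrt{k+\log N})$. The nodes update synchronously, and a small fraction of them are deliberately made noisy. With high probability the network recalls a pattern from a randomly corrupted cue in constant time and holds it for $\exp(c\sqrt{kN})$ steps. Its accuracy is arbitrarily close to the value that Derrida, Gardner and Zippelius derived for tree-like wiring. No multi-level Hebbian network with only long feedback loops does asymptotically better, whatever its wire lengths. If an exponentially small fraction of the network, pattern bits included, may be redrawn, then wires of length $O(\sqrt k)$ suffice on an unbounded grid and recall lasts forever.

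## 1. INTRODUCTION

Hammerstrom [Ham88] asked how much associative performance survives when a network must respect the locality of planar silicon. He modelled one node as a decoder and charged it for the metal that feeds its receptive field. His small recurrent simulation suggested that a network of such nodes does worse than the single node model predicts. He left the analysis of large networks with limited receptive fields open.

This paper carries out that analysis for threshold nodes with Hebbian weights. Let a node have $k$ inputs and store $\alpha k$ patterns. If its inputs are independent and have overlap $m$ with one pattern, its output has overlap about

$$\operatorname{erf}\big(m/\sqrt{2\alpha}\big). \tag{1}$$

This map has a positive fixed point $m_*$ exactly when $\alpha<2/\pi\approx0.637$. At $\alpha=0.3$, for example, $m_*\approx0.90$, so that 95% of the bits are right. The question is whether a recurrent network with short wires can sustain this single node prediction. Three results are proved, all for synchronous updates and large $k$.

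a) It can (Theorem 10). With a suitable wiring, and with extra noise at an arbitrarily small fraction of the nodes, the overlap stays near $m_*$ for $\exp(c\sqrt{kN})$ steps. The wiring is independent of the patterns, the wires have length $O(\sqrt{k+\log N})$, and $k$ need not grow with $N$.

b) The values $m_*$ and $2/\pi$ are optimal among Hebbian networks whose levels form a long cycle, in any geometry (Theorem 5).

c) After rare defective regions are redrawn, wires of length $O(\sqrt k)$ give recall for all time on an unbounded grid (Corollary 11). No placement with fan-in $k$ can use wires of smaller order.

Each result also allows a constant rate of dead nodes and of transmission errors, with a correspondingly lower threshold.

### 1.1. Earlier Work on the Connectivity Problem

Equation (1) and the constant $2/\pi$ are due to Derrida, Gardner and Zippelius [DGZ87]. Their nodes draw inputs at random from the whole network. The derivation needs the ancestors of a node to form a tree, which lasts only $O(\log N/\log k)$ steps. Layered networks can also be solved [DKM89], because the signal meets each weight once.

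For recurrent networks over long times the known loads are much smaller. The fully connected network has a predicted capacity of 0.138 [AGS87], and Newman [New88] proved the existence of energy barriers up to a load of about 0.056. The theorems of Komlós and Paturi [KoP93] and of Löwe and Vermet [LoV15] for general graphs require a spectral gap, which a large planar layout with short wires lacks.

Work on short range wiring has mostly found losses. Different patterns can occupy different domains [Noe89, BGP97]. Koyama [Koy01] found a capacity of at most three patterns for a nearest neighbor planar model, and Roudi and Treves [RoT04] estimated a moderate loss for large receptive fields. Local coupling has been used to advantage for patterns confined to a subspace [KSS13], but not for independent random patterns. I know of no earlier proof of long-lived recall at loads up to $2/\pi$ in a finite recurrent Hebbian network, even with unrestricted wires.

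### 1.2. How to Close the Loop

There are two obstacles. First, a signal that has gone around a loop is correlated with the weights it is about to meet, so (1) no longer applies. The remedy is to pass it through a narrow level of very noisy nodes. The output of this level is so close to uniformly random that it can rarely hit the inputs on which the weights misbehave. A faint trace of the pattern survives, and wider levels amplify it whenever $\alpha<2/\pi$. The likelihood ratio argument is the one used to justify reusing a sample in adaptive data analysis [DFH15].

Second, each region eventually loses the pattern by chance. The remedy is Toom's three-neighbor vote [Too80], here taken among $\alpha k$ candidates by the Hebbian weights themselves. Voting followed by restoration goes back to von Neumann [vN56]. The restoration step uses the fact that mixtures of patterns are unstable near the critical noise level [AGS85].

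## 2. NETWORK MODEL

**Definition 1:** A *Hebbian network* with fan-in $k$ and load $\alpha$ stores $M=\lfloor\alpha k\rfloor$ patterns. Node $i$ has a *label* $\xi_i\in\{\pm1\}^M$, whose coordinate $\xi_i^\mu$ is its bit in pattern $\mu$. The labels are independent and uniform. The *receptive field* $A_i$ is a set of at most $k$ nodes, chosen independently of the labels. Each node is independently *live* with probability $\lambda\in(0,1]$. At every step all live nodes compute

$$y_i(t+1)=\operatorname{sgn}\sum_{j\in A_i}(\xi_i\cdot\xi_j)\,s_j(t), \tag{2}$$

where $\operatorname{sgn}0=1$. Dead nodes have $y_i=1$. The output of a node is $s_i(t)=\omega_i(t)y_i(t)$, where the $\omega_i(t)$ are independent signs. Their mean is the *reliability* of node $i$, and it is at most a given $\rho\in(0,1]$. □

The labels, receptive fields and dead nodes make up the *structure* of the network, which never changes. Perfect hardware has $\lambda=\rho=1$.

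**Definition 2:** A *cue* of quality $u\in(0,1]$ for pattern $\mu$ is the initial state $s_i(0)=\omega_i(0)\xi_i^\mu$, where the $\omega_i(0)$ are independent signs of mean $u$. The *overlap* of a state $s$ on a set $S$ of nodes is the vector

$$m_S(s)=\frac1{|S|}\sum_{j\in S}s_j\xi_j\in\mathbb R^M.$$

The Euclidean norm is written $|\cdot|$ and the coordinate vectors $e_\mu$. □

**Definition 3:** A network has *period* $P$ if its nodes are divided into levels, numbered modulo $P$, and every connection goes from one level to the next. □

**Definition 4:** With $\xi$ uniform on $\{\pm1\}^M$, let

$$g(y)=\lambda\operatorname{erf}\big(y/\sqrt{2\alpha}\big),\qquad \varphi=\rho g,\qquad G(m)=E[\xi\,g(\xi\cdot m)].$$

The *gain* is $\chi=\varphi'(0)=\lambda\rho\sqrt{2/(\pi\alpha)}$, and $m_*$ is the largest fixed point of $\varphi$. Powers of maps denote iteration. □

The function $\varphi$ is increasing and strictly concave on $[0,\infty)$. Hence $\varphi^t(1)$ decreases to $m_*$, and $m_*>0$ exactly when $\chi>1$, that is, when

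$$\alpha<\frac2\pi(\lambda\rho)^2. \tag{3}$$

The coordinates of $\xi$ are orthonormal, so every square integrable random variable $f$ satisfies Bessel's inequality,

$$\big|E[\xi f]\big|\le\|f\|_2. \tag{4}$$

**Definition 5:** A set $S$ of nodes is *regular* if the matrix $C_S=|S|^{-1}\sum_{j\in S}\xi_j\xi_j^T$ has operator norm at most 4. □

On a regular set every state has $|m_S|\le2$, by Cauchy-Schwarz. A disjoint union of regular sets is regular.

## 3. LEVELS WITHOUT FEEDBACK

### 3.1. Single Node

**Lemma 1:** Fix a regular set $S$ and a state $s$ on it. Let a new node, live with probability $\lambda$, have a uniform label $\xi$ and a uniformly chosen $k$-subset of $S$ as its receptive field. Let $y$ be the value it computes. Then

$$\big|E[\xi y]-G(m_S(s))\big|\to0$$

as $k\to\infty$ and $|S|/k\to\infty$, uniformly in $S$ and $s$.

**Proof:** Given $\xi$, the sum in (2) is $k$ times the mean of a sample drawn without replacement from the numbers $x_j=s_j\,\xi\cdot\xi_j$, $j\in S$. This population has mean $\bar x=\xi\cdot m_S$. Let $\mu_2$ and $\mu_3$ be its second and third absolute central moments, and let $f=k/|S|$. Höglund's theorem [Hog78] says that the sample mean is within Kolmogorov distance

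$$C\mu_3\,\mu_2^{-3/2}\big(k(1-f)\big)^{-1/2}$$

of the normal law with mean $\bar x$ and variance $(1-f)\mu_2/k$, where $C$ is absolute.

Now $\mu_2=\xi^TC_S\xi-\bar x^2$. The quadratic form has mean $M$ and variance at most $2\operatorname{tr}C_S^2\le8M$, while $E\bar x^2\le4$. So $\mu_2/k\to\alpha$ in probability. Also $E\mu_3=O(M^{3/2})$, since each $x_j$ is a sum of $M$ fair signs. It follows that

$$E[y\mid\xi]-(1-\lambda)-g(\xi\cdot m_S)\to0$$

in probability, and hence in $L^2$, uniformly in $S$ and $s$. The constant $1-\lambda$ is uncorrelated with $\xi$, so (4) completes the proof. □

### 3.2. Single Level

**Lemma 2:** There is an absolute constant $c_0>0$ with the following property. For each $\gamma\in(0,1)$ there is a $\Lambda$ such that, if $k\ge\Lambda$ and $|S|,|T|\ge\Lambda k$, each conclusion below fails with probability at most $\exp(-c_0\gamma^2|T|)$.

a) Fix a regular $S$ and a state on it. Draw the nodes of $T$ independently as in Lemma 1, with reliability $r\le1$. Then $T$ is regular, and its output satisfies $|m_T-rG(m_S)|\le\gamma$.

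b) Draw the labels of $T$ and a cue of quality $u$ for pattern $\mu$. Then $T$ is regular and $|m_T-ue_\mu|\le\gamma$.

c) Fix a regular $T$ and values $y$ on it, and form the output $s$ with reliability $r$. Then $|m_T(s)-r\,m_T(y)|\le\gamma$.

**Proof:** In (a) and (b) the vectors $s_i\xi_i$ are independent and identically distributed. For a unit vector $v$ we have $|v\cdot s_i\xi_i|=|v\cdot\xi_i|$, which is subgaussian with an absolute constant. Therefore

$$\Pr\big(v\cdot(m_T-Em_T)>\gamma/4\big)\le e^{-c\gamma^2|T|}$$

with $c$ absolute. In (c) the same bound follows from Hoeffding's inequality, since $\sum_i(v\cdot\xi_i)^2\le4|T|$. A union bound over a $\frac12$-net of $5^M$ unit vectors gives $|m_T-Em_T|\le\gamma/2$. The mean is exactly as stated in (b) and (c), and it is within $\gamma/2$ in (a) by Lemma 1.

For regularity, Bernstein's inequality gives $\Pr(v^TC_Tv>2)\le e^{-c|T|}$. The norm of $C_T$ is at most twice the maximum of $v^TC_Tv$ over a $\frac14$-net of $9^M$ vectors. Since $M\le\alpha|T|/\Lambda$, the sizes of both nets are absorbed when $\Lambda$ is large. □

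The fact that $c_0$ does not depend on $\Lambda$ will be important in Section 4.

### 3.3. Multiple Levels

**Lemma 3:** For every $M$, the map $G$ is $g'(0)$-Lipschitz, $G(ye_\mu)=g(y)e_\mu$, and $|G(m)|\le g(|m|)$.

**Proof:** The first claim follows from (4), and the second holds because $g$ is odd. The function $t\mapsto g(\sqrt t)^2$ is concave, since its derivative $g'(\sqrt t)\,g(\sqrt t)/\sqrt t$ decreases. By (4) and Jensen's inequality, $|G(m)|^2\le E\,g(\xi\cdot m)^2\le g(|m|)^2$. □

The next lemma shows that levels of gain just above 1 remove competing patterns, after which ordinary levels restore the amplitude. With $r_0$ supplied by the lemma, put

$$K_\mu(a)=\{m:\ |m|\le r_0,\ \ m^\mu\ge a,\ \ |m-m^\mu e_\mu|\le0.7\,m^\mu\}.$$

**Lemma 4:** Assume (3). There are $r_0>0$ and $\rho_1\in(0,\rho]$, with $\rho_1g'(0)>1$, for which the following holds. Given $a,\epsilon>0$, there are positive integers $L_1,L_2$ such that, for all $M$ and all $j\ge L_2$, with $\Psi_j=(\rho G)^j\circ(\rho_1G)^{L_1}$:

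a) $|\varphi^j(y)-m_*|\le\epsilon$ for all $y\ge a$;

b) $|\Psi_j(m)|\le m_*+\epsilon$ for all $m$;

c) $|\Psi_j(m)-m_*e_\mu|\le\epsilon$ for all $m\in K_\mu(a)$.

**Proof:** Let $b=1/(6\alpha)$. Then $g(y)=g'(0)(y-by^3+R(y))$, where $R(0)=0$ and $|R'(y)|\le Cy^4$ for all $y$. Write $p=m^\mu$ and $w=|m-pe_\mu|$, and suppose that $p>0$ and $w\le0.7p$. Let $p',w'$ be the same quantities for $\rho_1G(m)$, and let $\chi_1=\rho_1g'(0)$.

The cubic term is given by

$$E[\xi^\nu(\xi\cdot m)^3]=m^\nu\big(3|m|^2-2(m^\nu)^2\big).$$

By Khintchine's inequality, $R$ contributes $O(p^5)$ to coordinate $\mu$. The variable $R(p\xi^\mu)$ is uncorrelated with the other coordinates of $\xi$. So by (4), the contribution of $R$ to those coordinates has norm at most $\|R(\xi\cdot m)-R(p\xi^\mu)\|_2=O(p^4w)$. For small $|m|$ this gives

$$p'=\chi_1p\,[1-b(p^2+3w^2)+O(p^4)],$$
$$w'\le\chi_1w\,[1-b(3p^2+w^2)+O(p^4)],$$

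with constants depending only on $\alpha$. Since $2(p^2-w^2)\ge1.02p^2$, we can choose $r_0$, with $3br_0^2\le\frac12$, so that $|m|\le r_0$ implies

$$p'\ge\chi_1p\,(1-3bp^2),\qquad \frac{w'}{p'}\le\frac wp\,(1-bp^2). \tag{5}$$

Take $\rho_1=\min(\rho,\,r_0/g(r_0))$. Then $\chi_1>1$, and by Lemma 3 the ball $|m|\le r_0$ is invariant under $\rho_1G$. Thus (5) applies along the whole orbit of any point of $K_\mu(a)$.

Define $a_1>0$ by $3ba_1^2=1-1/\chi_1$. By (5), $p'\ge p$ when $p\le a_1$, and $p'\ge p/2$ always. So $p$ never falls below $a'=\min(a,a_1/2)$, and after $l$ steps $w\le r_0(1-ba'^2)^l$.

Next, $\varphi'$ is even and $\varphi''$ is bounded. Taylor's formula and (4) give

$$|\rho G(m_*e_\mu+d)-m_*e_\mu|\le\varphi'(m_*)|d|+C|d|^2.$$

Since $\varphi'(m_*)<1$, we may decrease $\epsilon$ so that the ball of radius $\epsilon$ about $m_*e_\mu$ is invariant under $\rho G$.

Choose $L_2$ so that $|\varphi^j(y)-m_*|\le\epsilon/2$ for all $y\ge a'$ and $j\ge L_2$. This gives (a), and with Lemma 3 it gives (b). Choose $L_1$ so that $\chi^{L_2}r_0(1-ba'^2)^{L_1}\le\epsilon/2$. After $L_1$ steps, compare the orbit with that of its projection $pe_\mu$. The Lipschitz bound gives (c) for $j=L_2$, and the invariant ball gives it for larger $j$. □

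### 3.4. A Limit for Every Wiring

**Theorem 5:** Fix $\alpha,\lambda,\rho$ and $t$. In any Hebbian network of period $P>t$, started from a cue for pattern $\mu$, every node satisfies

$$E[\xi_i^\mu s_i(t)]\le\varphi^t(1)+o(1)$$

as $k\to\infty$, uniformly over the size, wiring and reliabilities of the network.

**Proof:** Fix the wiring. Number the levels so that the given node is in level $t$, and observe level $l$ at time $l$ for $0\le l\le t$. These levels are distinct. Let $\mathcal G_l$ be generated by the structure and observed states of levels $0,\dots,l$, with $\mathcal G_{-1}$ trivial. Given $\mathcal G_{l-1}$, the pairs $(\xi_j,s_j)$ in level $l$ are independent and each $\xi_j$ is uniform. Put

$$b_j=E[\xi_j^\mu s_j\mid\mathcal G_{l-1}],\qquad a_l=\sup_jE|b_j|.$$

Since $a_0\le1$, it suffices to show that $a_{l+1}\le\varphi(a_l)+o(1)$.

Let node $i$ in level $l+1$ have $d\le k$ inputs. If $d=0$ then $b_i=0$. Otherwise define

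$$U=\frac1d\sum_{j\in A_i}\xi_j^\mu s_j,\qquad Z_j=s_j\sum_{\nu\ne\mu}\xi_i^\nu\xi_j^\nu,\qquad Y=\frac1d\sum_{j\in A_i}Z_j.$$

If live, the node computes $\operatorname{sgn}(\xi_i^\mu U+Y)$. Averaging over $\xi_i^\mu$ gives

$$E|b_i|\le\lambda\rho\Pr(|Y|\le|U|).$$

Condition on $\mathcal G_{l-1}$ and $\xi_i$. The $Z_j$ are then independent, and each $|Z_j|$ is the absolute value of a sum of $M-1$ fair signs. If $d\le k^{1/4}$, fixing all but one of them shows that $\Pr(|Y|\le1)=O(d/\sqrt M)=o(1)$.

Suppose that $d>k^{1/4}$. By (4), the conditional mean of each $Z_j$ has expected square at most 1. Outside an event of probability $o(1)$, the conditional variance of $Y$ is therefore $(1-o(1))M/d\ge\alpha-o(1)$. The Berry-Esseen theorem then makes $Y$ normal up to an error $o(1)$. By Chebyshev's inequality, $U$ is within $d^{-1/4}$ of $\bar U=d^{-1}\sum b_j$ with probability $1-o(1)$.

A normal law gives a symmetric interval the most mass when it is centered and its variance is smallest. Hence $E|b_i|\le E\varphi(|\bar U|)+o(1)$, and Jensen's inequality bounds this by $\varphi(a_l)+o(1)$. □

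Thus, as the period grows, no wiring can sustain an overlap above $m_*$. If (3) fails, none can sustain a positive overlap.

## 4. SINGLE COLUMN

From now on assume (3), and fix a cue quality $u$ and an accuracy $\delta\in(0,1)$. Choose constants in the following order.

1. Let $z=g(m_*)$, $\eta=z/100$ and $\kappa=c_0\eta^2/16$.
2. Take $r_0,\rho_1$ from Lemma 4, and let $\theta=\min(\kappa/3,\,r_0/2,\,\rho)$.
3. Let $m_1$ be the positive fixed point of $\rho_1g$, and let $a=\theta\min(u,\,m_1,\,z/4)$.
4. Let $\epsilon=\min\big(\delta/4,\ \eta/(4g'(0))\big)$, and take $L_1,L_2$ from Lemma 4.
5. Take any $L\ge4(L_1+L_2)/\delta$. Put $P=L+1$, $\gamma=\epsilon/(L\chi^L)$ and $B=\lceil\gamma^{-2}\rceil$.

Finally let $k\ge\Lambda$ and $n\ge\Lambda k$, where $\Lambda$ is large in terms of all these constants. The letter $c$ denotes positive constants that may depend on them, but not on $k$, $n$ or the size of the network.

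**Definition 6:** The *column network* of side $\ell\ge2$ has one column at each $x\in(\mathbb Z/\ell)^2$. A column consists of levels $1,\dots,L$, with $Bn$ nodes each, followed by a *relay* of $n$ nodes. Let

$$V=\{(1,0),\,(0,1),\,(1,1)\}.$$

The source of level 1 in column $x$ is the union of the relays of the three columns $x+V$. The source of any other level, or of the relay, is the preceding level of the same column. Each node takes an independent uniform $k$-subset of its source as its receptive field.

The reliability is $\theta$ in the relay, $\rho_1$ in levels $1,\dots,L_1$, and $\rho$ elsewhere. Levels $L_1+L_2,\dots,L$ are called *late*. □

This network has period $P$ and fan-in exactly $k$. All but a fraction $\delta/4$ of its nodes are late and have the full reliability $\rho$.

**Definition 7:** A *passage* through column $x$ begins with the values $y$ computed by its three source relays. These become outputs $\sigma$ and produce overlaps $m_{(1)},\dots,m_{(L)}$ in the successive levels. The passage ends with the values $y'$ computed by the relay of $x$. Write $m_{(0)}=m(\sigma)$, and let $r_l$ be the reliability of level $l$. The passage *slips* unless

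$$|m(\sigma)-\theta\,m(y)|\le\theta\eta, \tag{6}$$
$$|m_{(l)}-r_lG(m_{(l-1)})|\le\gamma\quad(1\le l\le L), \tag{7}$$
$$|m(y')-G(m_{(L)})|\le\eta/2. \tag{8}$$

□

The following lemma deals with feedback. Its bound holds for every input, including inputs that depend on the weights.

**Lemma 6:** With probability at least $1-e^{-cn}$, the structure of the columns $x$ and $x+V$ has this property: for every $y\in\{\pm1\}^{3n}$, a passage through $x$ that begins with $y$ slips with probability at most $e^{-cn}$.

**Proof:** By Lemma 2 the source relays are regular except with probability $e^{-cn}$. Fix their labels, assuming regularity. Lemma 2(c) then shows that (6) fails with probability at most $e^{-cn}$, whatever $y$ is.

Consider a test in which $\sigma$ is instead uniform on $\{\pm1\}^{3n}$ and independent of everything else. Let $\pi$ be the probability, given the structure, that (7) or (8) fails in this test. Since $x\notin x+V$, the levels and relay of column $x$ can be drawn one after another, each independently of the state it receives.

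Apply Lemma 2(a) at each step, using $r=1$ for (8). Each application also supplies the regularity needed for the next. A level fails with probability at most $e^{-c_0\gamma^2Bn}\le e^{-4\kappa n}$, and the relay with probability at most $e^{-c_0\eta^2n/4}=e^{-4\kappa n}$. So $E\pi\le Pe^{-4\kappa n}$. By Markov's inequality, $\pi\le e^{-2\kappa n}$ outside a set of structures of probability $Pe^{-2\kappa n}$.

Now return to the real passage. For every $y$ and $\sigma$,

$$\Pr(\sigma\mid y)\le(1+\theta)^{3n}\,2^{-3n}\le e^{\kappa n}\,2^{-3n}.$$

Events (7) and (8) depend on $y$ only through $\sigma$. They therefore fail with probability at most $e^{\kappa n}\pi\le e^{-\kappa n}$. □

Fix a pattern $\mu$. Call the values $y$ of one relay *bounded* if $|m(y)|\le z+\eta$, and *right* if $|m(y)-ze_\mu|\le\eta$. Call a late level *right* if its overlap is within $2\epsilon$ of $m_*e_\mu$.

**Lemma 7:** In a passage that does not slip, $y'$ is bounded. If in addition all three source relays are bounded and at least two are right, then $y'$ and all the late levels are right.

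**Proof:** Each map $r_lG$ is $\chi$-Lipschitz. By (7), the overlaps stay within $L\chi^L\gamma=\epsilon$ of the exact orbit of $m_{(0)}$. Lemma 4(b) gives $|m_{(L)}|\le m_*+2\epsilon$. By Lemma 3 and (8),

$$|m(y')|\le z+2\epsilon g'(0)+\eta/2\le z+\eta.$$

Under the further assumption, (6) gives

$$m_{(0)}=\theta\big(\tfrac23ze_\mu+d\big),\qquad |d|\le\tfrac13z+2\eta=0.53\cdot\tfrac23z.$$

The angle between $m_{(0)}$ and $e_\mu$ has sine at most 0.53, and so tangent less than 0.7. Moreover $m_{(0)}^\mu\ge\theta z/4\ge a$ and $|m_{(0)}|\le2\theta\le r_0$. Thus $m_{(0)}\in K_\mu(a)$, and Lemma 4(c) shows that the late levels are right. Lemma 3 and (8) then show that $y'$ is right. □

## 5. MULTIPLE COLUMNS

### 5.1. Voting on the Grid

The combinatorial core of Toom's theorem [Too80, BeS88] is used in the form of Gács's explanation tree lemma [Gac21].

**Theorem 8:** Let $\zeta:\mathbb Z^2\times\mathbb Z\to\{0,1\}$ vanish at negative times. Call $(x,\tau)$ an *error* if $\zeta(x,\tau)$ differs from the majority of the values at $x$, $x+(1,0)$ and $x+(0,1)$ at time $\tau-1$. If $\zeta(x,\tau)=1$, then for some $h\ge0$ there is a tree with $h$ edges that contains $(x,\tau)$ and at least $1+h/4$ errors, all at times at most $\tau$. Its edges join points at $\ell_\infty$-distance 1. □

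The standard consequence for a torus is as follows.

**Lemma 9:** Let $F$ be a random subset of $(\mathbb Z/\ell)^2\times\{0,1,\dots\}$ with $\Pr(S\subseteq F)\le q^{|S|}$ for every finite $S$. Let $\zeta=0$ at negative times. For $\tau\ge0$, set $\zeta(x,\tau)=1$ exactly when $(x,\tau)\in F$ or at least two of the values $\zeta(x+v,\tau-1)$, $v\in V$, are 1. If $q$ is below an absolute constant, then

$$\Pr(\zeta(x,\tau)=1)\le4q+\ell^2(\tau+2\ell)\,52^\ell q^{(\ell-1)/12}.$$

On $\mathbb Z^2$ the bound is $4q$.

**Proof:** The substitution $x\mapsto-x-\tau(1,1)$ turns this rule into that of Theorem 8. Lift $\zeta$ periodically to the plane. Every error lies over a point of $F$.

A tree with $h$ edges is traced by a walk of $2h$ steps, each with 26 choices. If $h<\ell$, its vertices have distinct images on the torus. Such trees contribute at most

$$\sum_{h\ge0}26^{2h}\,2^{h+1}q^{1+h/4}\le4q.$$

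This also proves the claim on $\mathbb Z^2$.

If $h\ge\ell$, cut the walk into at most $3h/(\ell-1)$ pieces of at most $\ell-1$ steps. One piece contains at least $(\ell-1)/12$ errors, and their images are distinct. Extend it to exactly $\ell-1$ steps. Up to periodicity it has at most $\ell^2(\tau+2\ell)$ starting points and $26^\ell$ shapes, and there are at most $2^\ell$ ways to mark its errors. □

### 5.2. Recall in the Whole Network

**Theorem 10:** Let $\lambda,\rho,u\in(0,1]$, $\delta\in(0,1)$ and $0<\alpha<2(\lambda\rho)^2/\pi$. There is a $t_0$, and for every sufficiently large period $P$ there are $c,\Lambda>0$, such that the following holds for all $k\ge\Lambda$, $n\ge\Lambda k$ and $\ell\ge2$.

With probability at least $1-\ell^2e^{-cn}$, the structure of the column network is such that, for every pattern $\mu$, column $x$ and time $t\ge t_0$,

$$\Pr\big(|m_x^\mu(s(t))-m_*|>\delta\big)\le e^{-cn}+t\,e^{-cn\ell}. \tag{9}$$

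Here $m_x$ is the overlap on column $x$, the network starts from a cue of quality $u$ for pattern $\mu$, and the probability in (9) is over the cue and the node noise.

**Proof:** Let $t_0=L_2$, and count the relay as level 0. Level $l$ at time $t$ depends only on level $l-1$ at time $t-1$. The process therefore splits into $P$ *threads*, according to the value of $t-l$ modulo $P$. Number the complete passages of a thread $\tau=0,1,\dots$, and let $y_x(\tau)$ be the relay values that end passage $\tau$ in column $x$. For the thread that starts in the relays, the cue plays the role of $\sigma$ in passage 0.

*The start.* Say that a thread *starts badly* at $x$ if $y_x(0)$ is not right, or if some late level of $x$ is not right at a time $t\ge t_0$ before passage 0 ends.

Trace any one of these levels, or the relay, back to the cue. The trace stays in the four distinct columns $x$ and $x+V$, and it meets each of their levels at most once. Lemma 2(a,b) can thus be applied step by step, with as small a fixed tolerance as we wish. Except with probability $e^{-cn}$ over structure and noise together, the overlaps follow the exact orbit on the axis of $e_\mu$ to within $\min(\epsilon,\eta/2)$.

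The amplitude of that orbit begins at $u$. Before the final relay it is acted on by $\rho_1g$, by $\varphi$, and at most once by $\theta g$. Each of $\rho_1g$, $\varphi$ and $g$ maps $[y,\infty)$ into itself when $0<y\le m_1$. So the amplitude never falls below $\theta\min(u,m_1)\ge a$.

At a late level and a time $t\ge t_0$, the last $L_2$ maps were all $\varphi$. Lemma 4(a) puts the amplitude within $\epsilon$ of $m_*$. The amplitude of $y_x(0)$ is then within $\eta/4$ of $z$. Hence a bad start has probability at most $e^{-cn}$.

*Sound columns.* Call $x$ *sound* if it has the property in Lemma 6 and if, given the structure, a bad start at $x$ has probability at most $e^{-cn}$ for every thread and pattern. Apply Markov's inequality and a union bound over these $PM\le Pn$ cases, decreasing $c$. A column is then sound with probability at least $1-e^{-cn}$. Soundness depends only on the columns $x$ and $x+V$.

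With probability at least $1-\ell^2e^{-cn}$ every column is sound. Fix such a structure, a pattern and a thread.

*Faults.* Call $(x,0)$ *upset* if the thread starts badly at $x$. For $\tau\ge1$, call $(x,\tau)$ upset if passage $\tau$ slips at $x$.

Condition on the history of the thread up to the values $y(\tau-1)$, before their noise is applied. By Lemma 6, each upset in passage $\tau$ has conditional probability at most $e^{-cn}$. Columns at $\ell_\infty$-distance at least 2 use disjoint noise variables, so their upsets are conditionally independent. The same bound and independence hold for $\tau=0$. Any set of columns contains a subset, at least one ninth as large, with this spacing. Hence any $j$ given points are all upset with probability at most $e^{-cnj/9}$.

Put $(x,\tau)$ in $F$ if it is upset, or if $(x+v,\tau-1)$ is upset for some $v\in V$. Each point of $F$ has at most four possible causes, and each upset causes at most four points of $F$. So $F$ satisfies the hypothesis of Lemma 9 with $q=4e^{-cn/36}$.

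*Conclusion.* We claim that $\zeta(x,\tau)=0$ implies that $y_x(\tau)$ is right, as are the late levels of $x$ at the times $t\ge t_0$ in that passage. For $\tau=0$ this is the definition of a good start, which also covers the times before passage 0.

For $\tau\ge1$, the passage does not slip. None of its three sources is upset, so all three are bounded. At least two have $\zeta=0$ and are right by induction. Lemma 7 proves the claim.

Apply Lemma 9 to each thread, noting that $\tau\le t$ and $\ell-1\ge\ell/2$. After decreasing $c$, the right side of (9) bounds the probability that some late level of $x$ is not right at time $t$. If all are right, then $|m_x^\mu-m_*|\le2\epsilon+2(\delta/4)\le\delta$. □

### 5.3. Connectivity Costs

Place the nodes on the unit grid, giving each column a square tile of side $D=\lceil\sqrt{n(1+LB)}\rceil$. Along each axis, arrange the tiles in the order $0,\ell-1,1,\ell-2,\dots$. Neighbors on the torus are then at most two tiles apart on each axis, and every wire has length at most $5D=O(\sqrt n)$.

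The network has $N=\ell^2n(1+LB)$ nodes. Take $n=\lceil C(k+\log\ell)\rceil$ with $C$ large. The structure is then good with probability at least $1-e^{-ck}$, and the wires have length $O(\sqrt{k+\log N})$. Since $n\ell\ge c\sqrt{kN}$, the bound (9) remains exponentially small in $k$ for $\exp(c\sqrt{kN})$ steps.

For $N\le e^k$ this wire length is $O(\sqrt k)$. That order is the least possible, since only $O(R^2)$ grid points lie within distance $R$ of a node. For larger networks the logarithm can be removed by expurgation.

**Corollary 11:** Under the assumptions of Theorem 10, take $n=\lceil\Lambda k\rceil$. For every $\ell\ge2$, and also for the unbounded grid $\mathbb Z^2$, the random structure can be modified so that:

a) each column has its labels, wiring or dead nodes changed with probability at most $e^{-ck}$; and

b) the modified network satisfies (9) for all of its patterns.

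On $\mathbb Z^2$ the bound is $e^{-cn}$ for every $t\ge t_0$.

**Proof:** Use the following case of the Moser-Tardos theorem [MoT10]. Let finitely many events be determined by independent variables. Suppose that each shares variables with at most 8 others and has probability at most $\beta(1-\beta)^8$. Then repeatedly redrawing the variables of an event that occurs leads to a state in which none occurs, and each event is redrawn at most $\beta/(1-\beta)$ times in expectation.

Apply this to the events that a column is unsound, with the column structures as variables and $\beta=2e^{-cn}$. Each column takes part in four events, which gives (a). The proof of (9) used only soundness, which gives (b).

For $\mathbb Z^2$, let $\ell\to\infty$ and take a subsequential weak limit of the joint law of the original and modified structures. Soundness and (a) are local conditions, so they pass to the limit. Then use the last sentence of Lemma 9. □

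When $n=O(k)$, every node has $O(k)$ incoming and outgoing wires. Route each wire along a grid row and then a grid column. A grid square is then crossed by $O(k^{3/2})$ wires. In the cost model of [Ham88] this gives area $O(k^3)$ per node, the order found there for a node wired to its $k$ nearest neighbors.

## 6. SUMMARY AND CONCLUSIONS

For synchronous multi-level Hebbian networks of long period, the limiting capacity is $2(\lambda\rho)^2/\pi$ patterns per input, and the best sustainable overlap is $m_*$. Both can be approached with short wires in the plane, provided that a small fraction of the nodes may be made noisy. Within this class, locality costs no capacity at a given fan-in, and the single node model predicts the behavior of the whole recurrent network.

The results have limits. The constants are very large, so the construction proves existence and is not a practical design. Theorem 5 does not cover short feedback loops, such as those of symmetric networks. The proof of Theorem 10 relies on synchronous updates and injected noise, and I do not know whether either is necessary. It also remains open whether recall can last forever on the unbounded grid when the rare unsound columns are left in place.

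## 7. REFERENCES

[AGS85] Amit, D. J., Gutfreund, H. and Sompolinsky, H., "Spin-glass Models of Neural Networks," *Phys. Rev. A*, vol. 32 (1985), pp. 1007-1018.

[AGS87] Amit, D. J., Gutfreund, H. and Sompolinsky, H., "Statistical Mechanics of Neural Networks Near Saturation," *Ann. Phys.*, vol. 173 (1987), pp. 30-67.

[BeS88] Berman, P. and Simon, J., "Investigations of Fault-Tolerant Networks of Computers," *Proc. 20th ACM STOC*, 1988, pp. 66-77.

[BGP97] Bovier, A., Gayrard, V. and Picco, P., "Distribution of Overlap Profiles in the One-Dimensional Kac-Hopfield Model," *Commun. Math. Phys.*, vol. 186 (1997), pp. 323-379.

[DGZ87] Derrida, B., Gardner, E. and Zippelius, A., "An Exactly Solvable Asymmetric Neural Network Model," *Europhys. Lett.*, vol. 4 (1987), pp. 167-173.

[DKM89] Domany, E., Kinzel, W. and Meir, R., "Layered Neural Networks," *J. Phys. A*, vol. 22 (1989), pp. 2081-2102.

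[DFH15] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A., "Generalization in Adaptive Data Analysis and Holdout Reuse," *Advances in Neural Information Processing Systems 28*, 2015.

[Gac21] Gács, P., "A New Version of Toom's Proof," arXiv:2105.05968, 2021.

[Ham88] Hammerstrom, D., "A Connectivity Analysis of a Class of Simple Associative Neural Networks," Tech. Report CS/E-86-009, Oregon Graduate Center, January 1988.

[Hog78] Höglund, T., "Sampling from a Finite Population: A Remainder Term Estimate," *Scand. J. Statist.*, vol. 5 (1978), pp. 69-71.

[KSS13] Karbasi, A., Salavati, A. H. and Shokrollahi, A., "Coupled Neural Associative Memories," arXiv:1301.1555, 2013.

[KoP93] Komlós, J. and Paturi, R., "Effect of Connectivity in an Associative Memory Model," *J. Comput. System Sci.*, vol. 47 (1993), pp. 350-373.

[Koy01] Koyama, S., "Storage Capacity of Two-Dimensional Neural Networks," *Phys. Rev. E*, vol. 65 (2001), 016124.

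[LoV15] Löwe, M. and Vermet, F., "Capacity of an Associative Memory Model on Random Graph Architectures," *Bernoulli*, vol. 21 (2015), pp. 1884-1910.

[MoT10] Moser, R. A. and Tardos, G., "A Constructive Proof of the General Lovász Local Lemma," *J. ACM*, vol. 57, 2 (2010), article 11.

[New88] Newman, C. M., "Memory Capacity in Neural Network Models: Rigorous Lower Bounds," *Neural Networks*, vol. 1 (1988), pp. 223-238.

[Noe89] Noest, A. J., "Domains in Neural Networks with Restricted-Range Interactions," *Phys. Rev. Lett.*, vol. 63 (1989), pp. 1739-1742.

[RoT04] Roudi, Y. and Treves, A., "An Associative Network with Spatially Organized Connectivity," *J. Stat. Mech.* (2004), P07010.

[Too80] Toom, A. L., "Stable and Attractive Trajectories in Multicomponent Systems," in *Multicomponent Random Systems*, Dekker, New York, 1980, pp. 549-575.

[vN56] von Neumann, J., "Probabilistic Logics and the Synthesis of Reliable Organisms from Unreliable Components," in *Automata Studies*, Princeton University Press, 1956, pp. 43-98.
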